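# Learning Small Programs from a Bound on the Size of a Nearly Correct Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma showed that every recursive function can be identified in the limit with at most $c$ anomalies, given an upper bound $x$ on a program that computes it with at most $c$ anomalies. Their learner's final program can be arbitrarily large compared with $x$. We ask how large it has to be.

Suppose that $a$ anomalies are tolerated in the final program, where $a\ge c\ge1$. We show that in every Kolmogorov numbering the optimal size is $x^{1+1/\lfloor a/c\rfloor}$, up to polylogarithmic factors. For $c\le a<2c$ it is $\Theta(x^2)$. The lower bound already holds for the characteristic functions of finite sets.

## 1 Introduction

A scientist is assured that some short theory accounts for a phenomenon, apart from a few exceptional experiments. She is told how short the theory is and how many exceptions it may have. She would like to settle on a theory that is about as short and about as accurate. We show that she must give up some brevity or some accuracy, and we determine the rate of exchange.

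Section 1.1 recalls the learning model and poses the question. Section 1.2 states the answer, and Section 1.3 discusses earlier work.

### 1.1 Identification with an Anomalous Upper Bound

In $\mathbf{Bex}^{a,c}$-identification [JS93], a machine receives the graph of a recursive function $f$ and a number $x$. It is promised that some program $\le x$ computes $f$ with at most $c$ errors. It must converge to a program that computes $f$ with at most $a$ errors. For finite $a$ and $c$, the class $\mathcal R$ of all recursive functions is identifiable in this sense exactly when $a\ge c$ [JS93, Proposition 5 and Theorem 4].

Jain and Sharma motivate the bound by the finite size of a child's head. On that reading, the final program ought to fit into the head as well. Their learner, however, patches every error it detects. For $c\ge1$ and a fixed, sufficiently large $x$, it therefore has infinitely many different final programs. Can the final program be bounded in terms of $x$ at all? If so, what is the best bound?

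### 1.2 Trading Anomalies for Size

We work in a Kolmogorov numbering, so that $\log i$ measures the length in bits of program $i$. Write $\mathbf{Bex}^{a,c}[h]$ for the criterion in which the final program must be at most $h(x)$, where $h$ is nondecreasing. Let $a\ge c\ge1$ and $k=\lfloor a/c\rfloor$. We prove the following.

$$\mathcal R\in\mathbf{Bex}^{a,c}[h]\ \Longrightarrow\ h(x)=\Omega(x^{1+1/k}).\tag{1}$$

$$\mathcal R\in\mathbf{Bex}^{a,c}[O(x^{1+1/k}\log^\gamma x)]\quad\text{for some constant }\gamma.\tag{2}$$

Thus, if a nearly correct program of $\ell$ bits is promised, the optimal length of the final program is

$$\Big(1+\frac1{\lfloor a/c\rfloor}\Big)\ell+O(\log\ell).$$

A learner that keeps the promised accuracy must double the length. Tolerating $2c$ errors reduces the factor to $3/2$, and tolerating $3c$ errors reduces it to $4/3$. Between consecutive multiples of $c$ the factor does not change. By contrast, length $\ell+O(1)$ suffices if $c=0$, or if any finite number of anomalies is tolerated.

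### 1.3 Related Research

Upper bounds as additional information are due to Freivalds and Wiehagen [FW79]. The work closest to ours is by Freivalds, Botuscharov and Wiehagen [FBW98]. They require the final program to be bounded by a function of the given bound, in the error-free case $a=c=0$. They study the dependence on the numbering and show that small bounding functions suffice for $\mathcal R$ in many numberings. We know of no earlier bounds for $c\ge1$.

Freivalds [Fre75] and Chen [Che82] study nearly minimal programs without additional information, the latter with anomalies in the sense of [CS83]. Hoyrup and Rojas [HR17] and Brattka [Bra23] study the computational content of a bound on a correct program.

Several of our tools are borrowed. Lemma 1 is a variant of Case's operator recursion theorem [Cas74]. Lemma 2 uses the potential function of the weighted majority algorithm [LW94]. Groups in Theorem 2 are formed by the core extraction familiar from the sunflower lemma [ER60]. Using $k$ levels, each about $n^{1/k}$ times sparser than the last, comes from sparse partitions and distance oracles [AP90, TZ05]. In our setting the points to be clustered are partial functions, and their distances are never known to be final.

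## 2 Preliminaries

### 2.1 Notation

$N$ is the set of natural numbers, $\|S\|$ is the cardinality of $S$, and $\log$ has base 2. We write $f[s]$ for the restriction of $f$ to arguments below $s$. For partial functions, $\eta=^a\xi$ means that $\eta$ and $\xi$ differ on at most $a$ arguments; $a=*$ means finitely many. Two partial functions *conflict* at $y$ if both are defined at $y$ with different values. They are *compatible* if they conflict nowhere. Let

$$\Delta_t(\eta,\xi)=\{y<t\mid \eta(y)\text{ or }\xi(y)\text{ is undefined, or they conflict at }y\}.$$

We often use the inclusion $\Delta_t(\eta,\xi)\subseteq\Delta_t(\eta,\zeta)\cup\Delta_t(\zeta,\xi)$. Implied constants may depend on $a$, $c$ and the numbering and, in lower bounds, on the learning machine.

### 2.2 The Programming System

We fix a *Kolmogorov numbering* $\varphi$ [Sch74]. This is an acceptable programming system in which every uniformly partial recursive sequence $\psi_0,\psi_1,\ldots$ has a recursive translation $p$ with $\varphi_{p(i)}=\psi_i$ and $p(i)=O(i+1)$. The finite function $\varphi_{d,s}$ is the restriction of $\varphi_d$ to those arguments below $s$ on which it halts within $s$ steps. We let $\mathrm{minprog}^c(f)=\min\{i\mid\varphi_i=^cf\}$.

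**Lemma 1** *Suppose a uniformly partial recursive sequence $\psi^p_0,\psi^p_1,\ldots$ is described effectively from a program for a recursive function $p$. Then there is a recursive $p$ with $p(i)=O(i+1)$ and $\varphi_{p(i)}=\psi^p_i$ for all $i$.*

Proof of Lemma 1: Let $T$ be a linearly bounded translation of the sequence whose member number $2^e(2i+1)$ is $\lambda y.\varphi_e(\langle i,y\rangle)$. Put $p_e(i)=T(2^e(2i+1))$. Kleene's recursion theorem gives an $e$ with $\varphi_e(\langle i,y\rangle)=\psi_i^{p_e}(y)$. Take $p=p_e$. □

### 2.3 Assigning Blame for Disagreements

The next lemma blames each disagreement between two similar functions on one of them, so that no function is blamed often. It is used only for counting, and the functions need not be recursive.

**Lemma 2** *Let $g_1,\ldots,g_m$ be total functions and let $b\in N$. There are sets $C_1,\ldots,C_m$, each with at most $4^{b+1}\log m$ elements, with the following property. If $g_i(y)\ne g_j(y)$, and $g_i,g_j$ differ on at most $b$ arguments below $y$, then $y\in C_i\cup C_j$.*

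Proof of Lemma 2: Define

$$v_y(i,l)=2^{-\|\Delta_y(g_i,g_l)\|},\qquad V_y(i)=\sum_l v_y(i,l),\qquad \varepsilon=4^{-b}/2.$$

Put $y$ into $C_i$ if the indices $l$ with $g_l(y)\ne g_i(y)$ contribute at least the fraction $\varepsilon$ of $V_y(i)$. In that case $V_{y+1}(i)\le(1-\varepsilon/2)V_y(i)$. Since $V_y(i)$ is nonincreasing in $y$ and lies between $1$ and $m$, we get $\|C_i\|\le(2/\varepsilon)\ln m\le4^{b+1}\log m$.

Now let $i,j,y$ be as in the statement, with $y\notin C_i$. The indices $l$ with $g_l(y)=g_i(y)$ contribute more than half of $V_y(i)$. For every $l$, the weights $v_y(i,l)$ and $v_y(j,l)$ are within a factor $2^b$ of each other. So the same indices contribute at least the fraction $4^{-b}/2$ of $V_y(j)$. Hence $y\in C_j$. □

## 3 Identification of Small Programs with Additional Information

### 3.1 Definitions

A learning machine $\mathbf M$ is a recursive map taking a number $x$ and a segment $f[s]$ to a program. We write $\mathbf M(x,f){\downarrow}=i$ if $\mathbf M(x,f[s])=i$ for all but finitely many $s$.

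**Definition 1** Let $a\in N\cup\{*\}$, let $c\in N$, and let $h:N\to N$ be nondecreasing.

(i) $\mathbf M$ $\mathbf{Bex}^{a,c}[h]$*-identifies* $f$ iff for every $x\ge\mathrm{minprog}^c(f)$ there is an $i\le h(x)$ with $\mathbf M(x,f){\downarrow}=i$ and $\varphi_i=^af$.

(ii) $\mathbf{Bex}^{a,c}[h]$ consists of the classes $\mathcal S\subseteq\mathcal R$ all of whose members are so identified by one machine.

(iii) $\mathbf{Bex}^{a,c}[O(g)]$ is the union of the $\mathbf{Bex}^{a,c}[h]$ with $h=O(g)$.

Dropping the condition $i\le h(x)$ gives the criterion of [JS93].

**Definition 2** The *size exponent* is $\rho(a,c)=\inf\{\alpha\mid\mathcal R\in\mathbf{Bex}^{a,c}[O(x^\alpha)]\}$.

The constant function with value $i$ has a program of size $O(i+1)$, and distinct constant functions need distinct final programs. Hence $\rho(a,c)\ge1$.

### 3.2 Results

We begin with the error-free case. It belongs to the setting of [FBW98] and is included only for comparison.

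**Proposition 1** $\mathcal R\in\mathbf{Bex}^{0,0}[O(x)]$.

Proof of Proposition 1: For each power of two $n$, enumerate the initial segments of the functions $\varphi_d$ with $d<n$, and maintain a list of pairwise incomparable segments. Ignore a new segment if it is a prefix of an entry. If it extends an entry, let it replace that entry. Otherwise append it to the list.

The list has at most $n$ entries. Let $\psi_{n+j}$ be the limit of entry $j$, for $j<n$. If $f=\varphi_d$ is total and $d<n$, then one entry grows to $f$ and all others conflict with $f$. Given $x$, the learner takes the least power of two $n>x$. It conjectures the translation of $\psi_{n+j}$ for the first entry $j$ not yet refuted. □

Once the promise allows a single anomaly, linear size is out of reach for every fixed number of final anomalies. Let $\mathcal F$ be the class of characteristic functions of finite sets.

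**Theorem 1** *Let $a,c\in N$ with $a\ge c\ge1$, and let $k=\lfloor a/c\rfloor$. If $\mathcal F\in\mathbf{Bex}^{a,c}[h]$, then $h(x)=\Omega(x^{1+1/k})$. This holds even if success is required only when some total $\varphi_d$ with $d\le x$ satisfies $\varphi_d=^cf$.*

Note that $\mathcal F$ can be identified with no errors and no additional information. The difficulty comes entirely from the size restriction. In the proof, each program that we sacrifice ruins about $x^{1/k}$ of the learner's programs.

Proof of Theorem 1: Let $\mathbf M$ be a successful machine, and put $q=k+1$, so that $qc>a$. Using Lemma 1, we run a separate construction for each power of two $D\ge2$. It controls the programs $p(i)$ with

$$(k+2)D^k\le i<2(k+2)D^k.$$

These ranges of $i$ are disjoint. Let $x$ be the largest of the programs for $D$, so that $x=O(D^k)$. Put

$$m=\Big\lfloor\frac{D^{q}}{q(a+c)}\Big\rfloor.$$

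It suffices to show that $h(x)\ge m$, since the monotonicity of $h$ then gives the theorem.

Let $U=\{1,\ldots,D\}^q$. A *line in direction $i$* is a set of $D$ points of $U$ that agree outside coordinate $i$. There are $qD^k$ lines.

Call the first $qDc$ arguments the *head*. Divide the head into blocks of $c$ arguments, indexed by the pairs $(i,v)$ with $1\le i\le q$ and $1\le v\le D$. For $u\in U$, let $\hat u$ be the binary head that is 1 exactly on the blocks $(i,u_i)$. For a line $\ell$, let $\hat\ell$ be the binary head that is 1 exactly on the $q-1$ blocks common to its points. If $u\in\ell$, then $\hat u$ and $\hat\ell$ differ on $c$ arguments.

Each line has a *current program*. At the start of a stage there is a binary string $\tau$ such that the current program of each line $\ell$ has been defined to be exactly $\hat\ell\tau$. There is also a set $X$ of *ruined* programs below $m$. Each ruined program has more than $a$ conflicts with $\tau$, placed after the head. Initially $\tau$ and $X$ are empty.

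**Stage $s$**

Let $f_u=\hat u\tau0^\infty$, let $z=qDc+|\tau|$, and let $j_u=\mathbf M(x,f_u[z])$.

To *run* a line is to keep appending zeros to its current program. While doing so, search for a mind change, that is, for $u\in U$ and $y>z$ with $\mathbf M(x,f_u[y])\ne j_u$. If one is found, go immediately to Step 3.

*Step 1.* For each $u\in U$ in turn, run a line through $u$ until it has been verified that $j_u<m$, that $j_u\notin X$, and that $\varphi_{j_u}$ agrees with $\hat u$ on all but at most $a$ head arguments.

Since $qc>a$, we have then seen $\varphi_{j_u}$ output 1 in some block $(i,u_i)$. Choose one such $i$ and *assign* $u$ to the line through $u$ in direction $i$.

*Step 2.* Choose a line $\ell$ with at least $D/q$ assigned points. Let $J=\{j_u\mid u\text{ is assigned to }\ell\}$. Choose $z'\ge z$ above the domains of all current programs. Run $\ell$ until every $j\in J$ has been seen to output 0 on $a+1$ arguments $\ge z'$.

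Extend $\tau$ with zeros at the arguments below $z'$, and then with ones until all the arguments just found are included. Add $J$ to $X$. Abandon the current program of $\ell$ and replace it by an unused one. Bring all current programs up to date with $\tau$, and begin the next stage.

*Step 3.* Extend $\tau$ with enough zeros to include the mind change and the domains of all current programs. Bring these programs up to date with $\tau$, and begin the next stage.

**End of Stage $s$**

In Step 2, let $i$ be the direction of $\ell$. A program in $J$ outputs 1 on at most $a+c$ arguments in the blocks $(i,\cdot)$. Distinct points of $\ell$ use distinct such blocks. Hence at most $a+c$ assigned points share a conjecture, and $\|J\|\ge D/(q(a+c))$.

The members of $J$ are below $m$ and were not previously ruined. So Step 2 is completed at most $D^k$ times, and our $qD^k+D^k$ programs suffice.

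Suppose that $h(x)<m$. There are two cases.

*Case 1: Some stage never ends.* Then some line $\ell$ is run forever, and there is no mind change. The current program of $\ell$ is total and differs from $f_u$ on $c$ arguments, for every $u\in\ell$. For these $u$ we therefore have $j_u<m$ and $\varphi_{j_u}=^af_u$. In particular, $j_u$ is not ruined, makes at most $a$ errors on the head, and outputs 0 almost everywhere. So the condition awaited in Step 1 or Step 2 is eventually verified, a contradiction.

*Case 2: Every stage ends.* Then all but finitely many stages end in Step 3. Eventually neither the functions $f_u$ nor the choice of current programs changes, and all current programs are total in the limit. Thus $\mathbf M(x,f_u)$ must converge for every $u$. But $U$ is finite and infinitely many mind changes are found, a contradiction. □

Our main result is that the exponent in Theorem 1 can be attained.

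**Theorem 2** *For all integers $c,k\ge1$ there is a constant $\gamma$ such that*

$$\mathcal R\in\mathbf{Bex}^{kc,c}[O(x^{1+1/k}\log^\gamma x)].$$

*For $k=1$ one may take $\gamma=0$. All conjectures of the learner, including the intermediate ones, obey the bound.*

Together with Theorem 1, this determines the size exponent.

**Corollary 1** *For all integers $a\ge c\ge1$, we have $\rho(a,c)=1+1/\lfloor a/c\rfloor$. If $a<2c$, the optimal size is $\Theta(x^2)$.*

Without a size restriction, the anomaly hierarchy reaches $\mathcal R$ at $a=c$ [JS93, Corollary 2]. A size restriction can move this point to any multiple of $c$.

**Corollary 2** *Let $a,c\in N$ with $c\ge1$, and let $\varepsilon>0$ be such that $1/\varepsilon$ is not an integer. Then $\mathcal R\in\mathbf{Bex}^{a,c}[O(x^{1+\varepsilon})]$ iff $a\ge c\lceil1/\varepsilon\rceil$.*

The idea behind Theorem 2 is as follows. A conjecture consists of a finite initial part, followed by values copied from the programs that still look plausible. A program that runs ahead and is later contradicted can ruin every conjecture that copied it, as in Theorem 1. We therefore let only about $x^{1/k}$ conjectures copy any one program at a time. When there are more, we merge many of their initial parts into one. Each merger costs at most $c$ errors, and after $k-1$ rounds few enough initial parts remain.

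Proof of Theorem 2: For each power of two $n\ge2$ we run a construction that does not depend on the function being learned. It enumerates the graphs of certain partial functions, called *slots*. The learner will conjecture programs for slots.

Put $r=(k+1)c$, $D=\lceil n^{1/k}\rceil$ and $n_0=w_0=n$. Define

$$L_i=4^{2r+1}\lceil\log(n_i+n)\rceil+r,\qquad n_{i+1}=16L_i^{r+1}n_i,\qquad w_{i+1}=4L_i^rw_i/D.$$

Let $B_i=(16L_i)^rD$ for $i<k-1$, and let $B_{k-1}=w_{k-1}$. For some constant $\beta$ and all $i<k$,

$$L_i=O(\log n),\qquad n_i=O(n\log^\beta n),\qquad B_i=O(n^{1/k}\log^\beta n).\tag{3}$$

*Candidates and drafts.* The *candidates* are the programs $d<n$. At stage $s$ we also write $d$ for the finite function $\varphi_{d,s}$. The construction maintains a *horizon* $t$, initially 0.

It also maintains *drafts* of levels $0,\ldots,k-1$. A draft is born at some stage and may die later. While alive it has a *content*, which is a finite function on arguments below $t$ that can only grow. We use the same letter for a draft and its content. Level 0 has one draft for each candidate $d$. This draft never dies, and its content is the restriction of $d$ to arguments below $t$.

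*Pieces and groups.* For $i<k-1$, a *piece* of level $i$ is a pair $(H,\lambda)$, where $H$ is a draft of level $i$ and $\lambda$ is a set of at most $r$ arguments. Its content is that of $H$, with $\lambda$ deleted from the domain.

The construction forms *groups* of pieces of a common level $i$. A group may lose pieces and may be dissolved, but it never gains pieces. Each existing group has a draft of level $i+1$, whose content is the union of the contents of its pieces.

A draft $H$ is *covered for* a candidate $d$ if an existing group contains a piece $(H,\lambda)$ with $\lambda\subseteq\Delta_t(H,d)$. A live draft $H$ *follows* $d$ if $\|\Delta_t(H,d)\|\le r$ and $H$ is not covered for $d$. Drafts of level $k-1$ are never covered.

*Forming a group for $d$.* Suppose that at least $B_i$ drafts of level $i<k-1$ follow $d$. The *profile* of such a draft is

$$A(H)=\{(y,H(y))\mid y\in\Delta_t(H,d)\},$$

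where an undefined value is recorded as $\bot$.

Start with $K=\emptyset$, and let $\mathcal G$ consist of all these drafts. While some pair outside $K$ occurs in the profiles of more than $\|\mathcal G\|/(16L_i)$ members of $\mathcal G$, add it to $K$ and keep only those members. Profiles have at most $r$ elements, so this happens at most $r$ times. Hence $\|\mathcal G\|\ge D$ at the end.

The new group consists of the pieces $(H,\lambda_H)$ for $H\in\mathcal G$, where

$$\lambda_H=\{y\mid (y,v)\in A(H)-K\text{ for some }v\in N\}.$$

These pieces are compatible. At an argument occurring in $K$, all members of $\mathcal G$ have the same value or are all undefined. At any other argument, each piece is undefined or agrees with $d$.

Each $H\in\mathcal G$ was uncovered for $d$ and now becomes covered for $d$. In particular, a piece never belongs to two groups at the same time.

An *event* is the formation of a group or a removal in Step 2(a) below.

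**Stage $s$**

*Step 1.* Set $t=s$ if either of the following holds:

- an event occurred at the previous stage;
- two candidates $d,d'$ with $\|\Delta_t(d,d')\|\le2r$ conflict at an argument $\ge t$.

Update the contents of level 0.

*Step 2.* For $i=0,\ldots,k-2$ in order, do the following.

(a) While a group of level $i$ contains a piece of a dead draft, remove that piece. Then, while such a group contains two conflicting pieces, remove both. Each of these actions is one *removal*. Dissolve every group that has lost more than half of its original pieces.

(b) While some candidate is followed by at least $B_i$ drafts of level $i$, form a group for it.

(c) Kill the draft of every group that lost a piece in (a). Give a new draft to each existing group of level $i$ that lacks one. Update the contents of level $i+1$.

*Step 3.* Give a fresh slot to each live draft that has no slot or that conflicts with its current slot. Enumerate the content of every live draft into its current slot.

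*Step 4.* If no event occurred at this stage, then whenever $H$ follows $d$, *copy* the values of $d$ at arguments $\ge t$ into the current slot of $H$.

**End of Stage $s$**

The loop in Step 2(b) terminates, because each pass covers a previously uncovered pair $(H,d)$. An *epoch* is a maximal sequence of stages having the same horizon after Step 1.

We apply Lemma 2 separately to each level. Suppose that at most $n_i$ drafts of level $i$ are ever born. For each such draft $H$, let $\bar H$ be the union of its contents over its life, extended by zeros to a total function. Similarly, let $\bar d$ be $\varphi_d$ extended by zeros. Lemma 2, with $b=2r$, gives sets $C(H)$ and $C(d)$ of size at most $L_i-r$. They have the following property.

> (†) Let each of $F,G$ be a candidate or a draft of level $i$. Suppose that $\|\Delta_t(F,G)\|\le2r$ at some time. If $\bar F(y)\ne\bar G(y)$, and either $y<t$ or $y$ is their least disagreement $\ge t$, then $y\in C(F)\cup C(G)$.

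**Claim 1** *For each $i<k$, at most $n_i$ drafts of level $i$ are ever born, and at most $w_i$ are alive at the end of any stage. There are finitely many events.*

Proof of Claim 1: The bounds hold for $i=0$. Assume them for some $i<k-1$, and write $L=L_i$. Call a piece $(H,\lambda)$ *admissible* if $\lambda\subseteq C(H)$. Each draft has at most $L^r$ admissible pieces.

*Most pieces of a group are admissible.* Consider a group at the time it is formed, with its data $d,t,\mathcal G,K$. Let $E$ be the union of $C(d)$ and the set of arguments below $t$ at which $d$ is then undefined. The latter set has at most $r$ elements, so $\|E\|\le L$.

Call $H\in\mathcal G$, and its piece, *bad* if $A(H)-K$ contains a pair $(y,v)$ such that $y\in E$ and either $v=\bot$ or $y\notin C(H)$. Otherwise call them *good*.

For fixed $y<t$, all $H\in\mathcal G$ that are defined at $y$ and have $y\notin C(H)$ take the same value there, by (†). So at most $2L$ different pairs can witness badness. Each occurs in at most $\|\mathcal G\|/(16L)$ profiles. Thus at most one eighth of the pieces are bad.

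Every good piece is admissible. Indeed, suppose that $y\in\lambda_H-C(H)$. Either $d(y)$ is undefined, or it conflicts with $H(y)$, in which case $y\in C(d)$ by (†). So $y\in E$, and $H$ is bad.

*Live drafts.* At the end of a stage, an existing group has at least half of its original pieces. It therefore contains at least $D/4$ admissible pieces of live drafts. Since existing groups are disjoint, there are at most $4L^rw_i/D=w_{i+1}$ of them.

*Removals.* Call a removal *good* if every piece it removes is good in its group. We charge each good removal to an admissible piece. A removal caused by death is charged to the removed piece, and this happens at most once per piece.

Suppose instead that good pieces $(H,\lambda)$ and $(H',\lambda')$ are removed because they conflict at $y$. Let $d,t,K$ refer to the formation of their group.

*Case 1: $y\ge t$.* Let $y'\le y$ be the least disagreement $\ge t$ of $\bar H$ and $\bar H'$. By (†) we may assume that $y'\in C(H)$. Charge $(H,\lambda)$ at $y'$. The horizon now exceeds $y'$, and so does the horizon at the formation of any later group. Hence Case 1 never charges this piece at $y'$ again.

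*Case 2: $y<t$.* We show that one of the two drafts was undefined at $y$ at formation and has $y$ in its set $C$. If both were undefined, this follows from (†).

Otherwise, since the pieces were compatible, we may assume that $H(y)$ was undefined and $H'(y)$ was defined. Then $y$ does not occur in $K$. Since $y\notin\lambda'$, we had $H'(y)=d(y)$, and so $\bar H(y)\ne\bar d(y)$. Moreover $(y,\bot)\in A(H)-K$ and $H$ is good, so $y\notin C(d)$. By (†), $y\in C(H)$.

Charge the piece of this draft at $y$. The draft is now defined at $y$, so Case 2 never charges this piece at $y$ again.

Altogether, a piece $(H,\lambda)$ is charged at most $1+2\|C(H)\|\le2L-1$ times. So there are at most $(2L-1)L^rn_i$ good removals.

*Births.* A dissolved group of original size $g$ has undergone more than $g/4$ removals, of which at least $g/8$ are good. A group of original size $g$ that is never dissolved keeps at least $g/4$ admissible pieces forever, and two groups cannot keep the same piece forever. Hence the original sizes of all groups of level $i$ sum to at most

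$$8(2L-1)L^rn_i+4L^rn_i\le n_{i+1}.$$

A group of original size $g$ receives at most $g$ drafts and undergoes at most $g$ removals. This bounds the births at level $i+1$ and shows that there are finitely many events at level $i$. □

**Claim 2** *There are finitely many epochs. Every slot is single-valued. During one epoch, a given candidate is copied by at most $B_i$ drafts of level $i$.*

Proof of Claim 2: Each time a pair $d,d'$ causes the horizon to move, a further conflict between them falls below the horizon. So each pair does this at most $2r+1$ times. Together with Claim 1, this proves the first assertion.

Only the last stage of an epoch can contain an event. During the event-free stages of the epoch, the groups and the set of live drafts are fixed, and the sets $\Delta_t(H,d)$ can only shrink. So a draft that follows $d$ continues to do so throughout these stages. At each of them, $d$ has at most $B_i$ followers of level $i$. This holds by Step 2(b) if $i<k-1$, and by Claim 1 if $i=k-1$. The third assertion follows.

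Values copied in earlier epochs lie below the current horizon, and Step 3 prevents conflicts there. If $H$ has copied both $d$ and $d'$ in the current epoch, then $\|\Delta_t(d,d')\|\le2r$. By Step 1, these candidates do not conflict at any argument $\ge t$. So slots are single-valued. □

**Claim 3** *The number of slots is $O(n^{1+1/k}\log^{\beta+1}n)$. For $k=1$ it is $O(n^2)$.*

Proof of Claim 3: Suppose that the slot of a draft $H$ of level $i$ is replaced. Then $H$ conflicts at some $y$ with a value copied from a candidate $d$ in an earlier epoch. Let $t$ be the horizon of that epoch and $t'$ the next horizon, so that $t\le y<t'$.

Attribute the replacement to the pair consisting of $H$ and that epoch. No pair receives two replacements, since the fresh slot was not in use during that epoch.

By (†), the least disagreement $\ge t$ of $\bar H$ and $\bar d$ belongs to $C(H)\cup C(d)$. It also lies in $[t,t')$, and these intervals are disjoint for different epochs. At most $n_iL_i$ pairs therefore arise from elements of the sets $C(H)$. By Claim 2, at most $nL_iB_i$ pairs arise from elements of the sets $C(d)$. Including the first slot of each draft, the total number of slots is at most

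$$\sum_{i<k}\big(n_i+n_iL_i+nL_iB_i\big).$$

Now apply (3).

For $k=1$ there are just $n$ drafts. Each replacement due to $H$ and $d$ exhibits a new permanent element of $\Delta_t(H,d)$. After $r+1$ such replacements, $H$ never follows $d$ again. So there are at most $n+(r+1)n^2$ slots. □

*The learning machine.* Reserve consecutive blocks of indices for the slots of the constructions for $n=2,4,8,\ldots$, using the bound of Claim 3. Translate the resulting sequence of partial recursive functions into $\varphi$. Every slot for $n$ then has a program of size $O(n^{1+1/k}\log^\gamma n)$, where $\gamma=\beta+1$, or $\gamma=0$ if $k=1$.

On input $(x,f[s])$, the machine takes the least power of two $n\ge2$ with $n>x$, and runs the construction through stage $s$. Since $t\le s$, it knows $f$ below $t$. Call a candidate $d$ *plausible* if $\|\Delta_t(d,f)\|\le c$. If there is no plausible candidate, output 0.

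Otherwise choose a candidate $e$ minimizing $\|\Delta_t(e,f)\|$, and let $H_0$ be its draft of level 0. Given $H_i$, if it is covered for some plausible $d$, let $H_{i+1}$ be the draft of a group witnessing this. All choices are resolved by a fixed ordering. After at most $k-1$ steps we reach a draft $H$ that is not covered for any plausible candidate. Output the program of its current slot.

If $H_i$ and $d$ both agree with $f$ at $y<t$, then $y$ is not deleted from the witnessing piece. Hence

$$\Delta_t(H_{i+1},f)\subseteq\Delta_t(H_i,f)\cup\Delta_t(d,f).$$

It follows that

$$\|\Delta_t(H,f)\|\le\|\Delta_t(e,f)\|+(k-1)c\le kc.\tag{4}$$

For every plausible $d$ we thus have $\|\Delta_t(H,d)\|\le(k+1)c=r$. So $H$ follows every plausible candidate.

Now suppose that $\varphi_d=^cf$ for some $d\le x$. The last epoch contains no events. Eventually all contents, all candidate values below the final horizon $t$, and all assignments of slots stop changing. From then on $d$ is plausible, and the machine outputs the program of one fixed slot, belonging to a fixed draft $H$.

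Let $\varphi_d$ make $c_1$ errors below $t$. By (4) and the choice of $e$, the slot makes at most $c_1+(k-1)c$ errors below $t$. Since $H$ follows $d$ forever, the slot contains every value of $\varphi_d$ at arguments $\ge t$. So it makes at most $c-c_1$ errors there. The total is at most $kc$. □

Finally, the overhead disappears when the number of anomalies need only be finite. We use Chen's device [Che82] of consulting, on argument $y$, a conjecture made at stage $y$ or later.

**Proposition 2** *For every $c\in N$, $\mathcal R\in\mathbf{Bex}^{*,c}[O(x)]$.*

Proof of Proposition 2: By Proposition 1 we may assume that $c\ge1$. Run the construction of Theorem 2 with $k=1$. For $e<n$, compute $\psi_{n+e}(y)$ by searching for the first stage $s\ge y$ at which the current slot of the draft of $e$ is defined at $y$, and returning that value. Then $\psi_{n+e}$ is a finite variant of the last slot of this draft. Whenever the machine of Theorem 2 selects $e$, conjecture the translation of $\psi_{n+e}$, which has size $O(n)$. □

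## 4 Conclusion

The table gives the optimal size of the final program for identifying $\mathcal R$, for every finite $c$.

| Anomalies | Optimal size |
|---|---|
| $a<c$ | identification is impossible [JS93] |
| $c=0$ or $a=*$ | $\Theta(x)$ |
| $1\le c\le a<2c$ | $\Theta(x^2)$ |
| $kc\le a<(k+1)c$, with $c\ge1$ and $k\ge2$ | $x^{1+1/k}$, up to polylogarithmic factors |

The exponents are the same for the characteristic functions of finite sets whenever $1\le c\le a<\infty$. In that range they are also unchanged if the promised program is required to be total.

Two questions remain. We do not know whether the logarithmic factors in Theorem 2 are necessary for $k\ge2$. Also, if the number of anomalies may depend on $x$, we do not know how fast it must grow to permit final programs of linear size.
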